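\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,enumerate,algorithm,algpseudocode}

\newcommand{\Real}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\act}{\mathcal U}
\newcommand{\sys}{\mathcal S}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\Ball}[1]{\mathcal B_{#1}}
\newcommand{\win}{\mathrm{Win}}
\newcommand{\pre}{\mathrm{Pre}}
\newcommand{\trk}{\mathrm{Trk}}
\newcommand{\ch}{\mathrm{Ch}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\uu}{\mathbf u}
\newcommand{\word}{\mathbf w}
\newcommand{\until}{\,\mathbf U\,}
\newcommand{\always}{\Box}
\newcommand{\eventually}{\lozenge}

\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\begin{document}

\title{Full LTL Control Synthesis with Clearance Is Asymptotically Complete for $C^1$-Generic Locally Invertible Systems}
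\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Specification-guided synthesis for nonlinear systems is known to find a controller when a deterministic B\"uchi specification can be met despite adversarial disturbances. This paper removes the disturbance hypothesis for generic systems and treats all of linear temporal logic (LTL). We consider discrete-time systems that are locally invertible in the state and have at least one continuous input. We target the states from which some undisturbed solution meets the specification with positive clearance from the boundaries of the labeled regions and of the input set. For a residual set of such systems in the $C^r$ topology, $1\le r<2$, and for every LTL formula, a B\"uchi fixed-point algorithm returns a finite-memory controller for almost every such state once its precision is fine enough. The automaton need not be determinized. For $3\le r\le\infty$, the conclusion holds on a residual and prevalent set of systems, for full LTL if at most one direction is unactuated, and for a large fragment otherwise. An example shows that exceptional systems exist and can have codimension one.
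\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

\IEEEPARstart{A}{synthesis} algorithm for a continuous-state system works with finite precision. It stays sound by treating its own approximation error as a disturbance, and so it may miss controllers that exist. Li, Sun and Liu \cite{LSL} bounded this loss for Lipschitz systems and for formulas $\varphi$ of linear temporal logic (LTL) that are recognized by deterministic B\"uchi automata (DBA). Their specification-guided algorithm returns a set $W(q_0)$ with
\begin{equation}\label{eq:old}
 \win^\delta(\varphi)\subseteq W(q_0)\subseteq\win(\varphi)
\end{equation}
if the approximation error is at most $\delta$ \cite[Theorem 1]{LSL}. Here $\win(\varphi)$ is the winning set of the nominal system, and $\win^\delta(\varphi)$ is the winning set under disturbances of size $\delta$.

Guarantees of this kind are called \emph{robust completeness}. Liu \cite{Liu17} obtained one for all linear-time properties through finite abstractions. Others cover reach-and-stay tasks \cite{LL21}, sampled-data systems \cite{Liu19} and stochastic systems \cite{ML23}. Recent work computes the disturbance that a given symbolic controller tolerates \cite{AGS26}. None of these results shows that a nominally realizable formula tolerates any disturbance. In fact, the left side of (\ref{eq:old}) can be empty for every $\delta>0$ while the right side has interior. The authors of \cite{LSL} ask whether synthesis can be complete for nonlinear dynamics. They note that their approximation becomes arbitrarily accurate \emph{if} $\win^\delta(\varphi)$ converges to $\win(\varphi)$, and they leave full LTL for future work.

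Completeness or convergence without a disturbance margin is known under special structure, for instance for controllable linear systems \cite{TP06} and for optimal control problems that stop in finite time \cite{RR19}. In continuous time, chain control sets agree with closures of control sets for all but countably many control ranges, under an inner-pair condition \cite{CK00}. Obstructions to the robustness of reachability are studied in \cite{FL20}. We assume no controllability or stability, and ask what happens for a \emph{typical} system.

\subsection{Main contributions}

We use the algorithm of \cite{LSL}, but let the controller choose the transitions of a nondeterministic B\"uchi automaton (NBA). For all Lipschitz systems, this version is sound for full LTL and retains (\ref{eq:old}) for DBA. Our new results concern systems $x'=f(x,u)$, $x\in\Real^n$, with $\partial_xf$ invertible and with at least one continuous input. Invertibility holds for sampled flows of smooth differential equations. Let $\win^+(\varphi)$ be the set of states from which a nominal solution satisfies $\varphi$ and stays a positive distance from all label and input boundaries. We call the algorithm \emph{asymptotically complete} if, as the precision improves, it eventually returns almost every state of $\win^+(\varphi)$ and comes arbitrarily close to all of them.

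\subsubsection{Full LTL}
For $1\le r<2$, there is a $C^r$-residual set of systems on which the algorithm is asymptotically complete for every LTL formula (Theorem~\ref{thm:main}). A single input suffices in any state dimension.

\subsubsection{Smooth systems}
For integers $r\ge3$ and for $r=\infty$, the same holds outside a set of systems that is both meagre and shy, that is, small in category and in measure (Theorem~\ref{thm:smooth}). Here we need either $\operatorname{rank}\partial_uf\ge n-1$ or a \emph{renewal} formula. All formulas in the case studies of \cite{LSL} are renewal formulas.

\subsubsection{Exact winning sets}
If the clearance is prescribed as part of the problem, then in both settings the output converges in measure to the exact nominal winning set, for all but countably many values of the clearance (Corollary~\ref{cor:exact}).

The proofs adapt several known ideas. Singular trajectories of generic continuous-time systems have corank one \cite{BK97,CJT06}, and we need a discrete-time statement of this type; see \cite{SW98,BG12} for related results on regular inputs. The perturbation behind Theorem~\ref{thm:main} is a corrugation in the spirit of Nash \cite{Nash54}. The passage from a perturbation lemma to a residual set follows Pugh's semicontinuity scheme \cite{Pugh67}. Theorem~\ref{thm:smooth} uses the classical second-order analysis of endpoint maps \cite{AS04}. The difficulty specific to temporal logic is that one transition of the plant may be used in several automaton states, while a perturbation of the plant cannot depend on the automaton state.

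\subsection{Organization and notation}

Section~\ref{sec:prob} states the problem, and Section~\ref{sec:alg} identifies states that the algorithm finds. Section~\ref{sec:paths} studies singular paths. Sections~\ref{sec:main} and~\ref{sec:smooth} prove the two theorems. Section~\ref{sec:exact} treats exact winning sets and exceptional systems, and Section~\ref{sec:end} concludes.

\subsubsection*{Notation}
We write $\|\cdot\|$ for the maximum norm, $\Ball\delta(x)$ for its closed balls, $|\cdot|$ for the Euclidean norm, and $\vol$ for Lebesgue measure. A box is a product of bounded intervals. Covectors are rows. For a set $M$ of pairs $(f,x)$, we put $M(f)=\{x:(f,x)\in M\}$. A set is residual if it contains a countable intersection of open dense sets, and meagre if its complement is residual.

\section{Problem Formulation}\label{sec:prob}

\subsection{Specifications}

Fix a finite set $AP$ of atomic propositions and let $\Sigma=2^{AP}$. LTL formulas are interpreted on words $\word=\sigma_0\sigma_1\cdots\in\Sigma^\omega$. The models of a formula $\varphi$ are the words accepted by some NBA $\A=(Q,\Sigma,\Delta,q_0,F)$, that is, the words with a run $q_{t+1}\in\Delta(q_t,\sigma_t)$ that visits $F$ infinitely often \cite{BK08}. For $t<s$ we define the lasso
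\[
 \word^{t,s}=\sigma_0\cdots\sigma_{t-1}(\sigma_t\cdots\sigma_{s-1})^\omega .
\]
If an accepting run on $\word$ has $q_t=q_s$ and visits $F$ between these times, then $\word^{t,s}\models\varphi$.

\subsection{Systems}

Let $\X\subseteq\Real^n$ and $\act\subseteq\Real^m$ be compact boxes with nonempty interior, where $n,m\ge1$. Let $L:\X\to\Sigma$ be a labeling whose regions $L^{-1}(\sigma)$ are finite unions of boxes. The dynamics $f:K\to\Real^n$ is given on a fixed compact box $K\supseteq\X\times\act$ and satisfies
\[
 \|f(x,u)-f(y,v)\|\le\rho(\|x-y\|+\|u-v\|)
\]
for some $\rho>0$. For $\delta\ge0$, a \emph{solution} of $\sys^\delta$ is an infinite sequence $(x_t,u_t)\in\X\times\act$ with
\[
 x_{t+1}=f(x_t,u_t)+d_t,\qquad \|d_t\|\le\delta .
\]
Its \emph{trace} is $L(x_0)L(x_1)\cdots$. A strategy selects $u_t$ from the history $x_0,\dots,x_t$. The set $\win^\delta(\varphi)$ consists of the states from which some strategy keeps the state in $\X$ and produces a model of $\varphi$ under all disturbances. We put $\win(\varphi)=\win^0(\varphi)$.

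Genericity refers to the spaces
\[
 \F^r=\{f\in C^r(K,\Real^n):\det\partial_xf\neq0\text{ on }K\}.
\]
For $1<r<2$, $C^r$ denotes the closure of the smooth maps in the H\"older norm $C^{1,r-1}$. Each $\F^r$ is open in a separable Fr\'echet space, so its residual subsets are dense.

\begin{defn}
A subset of $C^r(K,\Real^n)$ is \emph{negligible} if it is covered by countably many Borel sets, each of which meets every translate of some finite-dimensional subspace in a null and meagre subset of that translate.
\end{defn}

Negligible sets are meagre by the Kuratowski--Ulam theorem \cite{Kechris}. They are also shy, which means that their complements are prevalent \cite{HSY92}.

\subsection{The completeness problem}

A solution has \emph{clearance} $\theta>0$ if, for all $t$,
\[
 \Ball\theta(u_t)\subseteq\act,\qquad \Ball\theta(x_t)\subseteq L^{-1}(L(x_t)).
\]
Let $\win_\theta(\varphi)$ be the set of initial states of solutions of $\sys^0$ that have clearance $\theta$ and whose trace satisfies $\varphi$. Put $\win^+(\varphi)=\bigcup_{\theta>0}\win_\theta(\varphi)$. These sets are projections of Borel sets, hence Lebesgue measurable. Clearance is a condition on one undisturbed solution. It does not imply that any disturbance can be rejected (Example~\ref{ex:sn}).

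\begin{defn}\label{def:complete}
Suppose that a sound algorithm returns the set $W_\eta$ at precision $\eta$. Let $W_*$ be the set of states that belong to $W_\eta$ for all sufficiently small $\eta$. The algorithm is \emph{asymptotically complete} for $(f,\varphi)$ if the interior of $W_*$ contains almost every point of $\win^+(\varphi)$, and the closure of this interior contains all of $\win^+(\varphi)$.
\end{defn}

In that case $\win^+(\varphi)\setminus W_*$ is null and nowhere dense. Moreover, the output is eventually nonempty whenever $\win^+(\varphi)\ne\emptyset$.

\section{States Found by Specification-Guided Synthesis}\label{sec:alg}

\subsection{The algorithm}

Let $\pre^\delta(Y)=\{x\in\X:\exists u\in\act,\ \Ball\delta(f(x,u))\subseteq Y\}$. An \emph{$\eta$-approximation} is an operator $P_\eta$ with finitely many values, each a finite union of boxes, such that
\begin{equation}\label{eq:sandwich}
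 \pre^\eta(Y)\cap G\subseteq P_\eta(Y|G)\subseteq\pre^0(Y)\cap G
\end{equation}
for all $Y\subseteq\X$ and all unions $G$ of regions. This is the property of the adaptive interval operator used in \cite{LSL,LL21}, where $\eta=\rho(\varepsilon+\mu)$ for state and input resolutions $\varepsilon$ and $\mu$.

For a simple instance, partition the regions into boxes of width at most $\varepsilon$, and fix a finite $\mu$-dense subset of $\act$. Put a box of $G$ with center $c$ into $P_\eta(Y|G)$ if $\Ball{\rho\varepsilon/2}(f(c,u))\subseteq Y$ for a sampled input $u$. The triangle inequality gives (\ref{eq:sandwich}). Our results hold for every family of $\eta$-approximations.

For an NBA $\A$ of $\varphi$, let $G_{qq'}=\{x:q'\in\Delta(q,L(x))\}$. For a vector $W$ of sets indexed by $Q$, put
\[
 \mathbf T_\eta(W)[q]=\bigcup_{q'\in Q}P_\eta(W[q']\,|\,G_{qq'}).
\]
Algorithm~\ref{alg} is the B\"uchi iteration of \cite{LSL} for this operator. Letting the controller resolve nondeterminism is a standard device, which is sound but generally incomplete in games \cite{HP06}.

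\begin{algorithm}[ht]
\caption{Synthesis at precision $\eta$}\label{alg}
\begin{algorithmic}[1]
\State $Z[q]\gets\X$ for all $q\in F$
\Repeat
\State $Y[q]\gets\emptyset$ for all $q\notin F$
\Repeat
\State $Y[q]\gets Y[q]\cup\mathbf T_\eta(Y,Z)[q]$ for all $q\notin F$
\Until{$Y$ is unchanged}
\State $Z[q]\gets Z[q]\cap\mathbf T_\eta(Y,Z)[q]$ for all $q\in F$
\Until{$Z$ is unchanged}
\State \Return $W=(Y,Z)$ and $W_\eta=W[q_0]$
\end{algorithmic}
\end{algorithm}

\subsection{Trackable states}

\begin{defn}
A pair $(f,x)$ is \emph{trackable with margin} $\delta>0$ if there is a word $\word\models\varphi$ such that, from every state of $\Ball\delta(x)$, some strategy forces $\sys^\delta$ to produce exactly the trace $\word$. We write $\trk$ for the set of trackable pairs.
\end{defn}

Changing $x$ by at most $\delta/2$, and $f$ uniformly by at most $\delta/2$, leaves a margin $\delta/2$. Hence $\trk$ is open. Part (ii) of the next proposition is the guarantee of \cite{LSL}.

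\begin{prop}\label{prop:alg}
For every Lipschitz $f$ and every NBA of $\varphi$:
\begin{enumerate}[(i)]
\item Algorithm~\ref{alg} terminates, and a strategy with memory $Q$ realizes $\varphi$ for $\sys^0$ from every state of $W_\eta$;
\item if $\A$ is deterministic and $\eta\le\delta$, then $\win^\delta(\varphi)\subseteq W_\eta$;
\item if $(f,x)$ is trackable with margin $\delta\ge\eta$, then $\Ball\delta(x)\subseteq W_\eta$.
\end{enumerate}
\end{prop}

\begin{IEEEproof}
All iterates lie in a finite lattice of sets. Since $Y$ grows in the inner loop and $Z$ shrinks in the outer loop, the algorithm terminates. Consider the last outer iteration. By (\ref{eq:sandwich}), each $x\in W[q]$ admits $u$ and $q'$ with $x\in G_{qq'}$ and $f(x,u)\in W[q']$. If $q\notin F$, we can also require that $q'\in F$, or that $f(x,u)$ entered $Y[q']$ before $x$ entered $Y[q]$. These choices produce an accepting run, which proves (i).

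Consider the game on $\sys^\eta$ in which the controller chooses $u_t$ and $q_{t+1}\in\Delta(q_t,L(x_t))$, and must stay in $\X$ and visit $F$ infinitely often. Let $R[q]$ be its winning set at $q$. The states in (ii) belong to $R[q_0]$. So do those in (iii), since the controller can follow a fixed accepting run on $\word$. It suffices to prove $R\subseteq W$ componentwise.

Suppose that $R[q]\subseteq Z[q]$ for all $q\in F$, as is true initially, and let $Y$ be the result of the inner loop. Assume that $x\in R[q]\setminus Y[q]$ for some $q\notin F$. Then $x\notin\mathbf T_\eta(Y,Z)[q]$. By (\ref{eq:sandwich}), the move $(u,q')$ of a winning strategy admits a disturbance that leads to some $x'\notin(Y,Z)[q']$. As $x'\in R[q']$, we have $q'\notin F$. Repeating this step gives a play that never visits $F$, a contradiction. Thus $R\subseteq(Y,Z)$. The first move of a winning strategy and (\ref{eq:sandwich}) now give $R\subseteq\mathbf T_\eta(Y,Z)$. The hypothesis on $Z$ is therefore preserved.
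\end{IEEEproof}

By Proposition~\ref{prop:alg}, asymptotic completeness follows from
\begin{equation}\label{eq:goal}
\begin{gathered}
 \vol\bigl(\win^+(\varphi)\setminus\trk(f)\bigr)=0,\\
 \win^+(\varphi)\subseteq\overline{\trk(f)}.
\end{gathered}
\end{equation}

\section{Singular Paths of Generic Systems}\label{sec:paths}

\subsection{First and second variations}

Let $f\in\F^3$. An \emph{edge} is a point $e=(x,u)$ in the interior of $K$. It leads from $x$ to $f(e)$. A \emph{path} of length $\ell$ is a sequence $\pi=(e_0,\dots,e_{\ell-1})$ of consecutive edges. We identify it with $(x_0,\uu)$, where $\uu=(u_0,\dots,u_{\ell-1})$, and write $E(x_0,\uu)$ for its terminal state. Put
\[
 A_t=\partial_xf(e_t),\quad B_t=\partial_uf(e_t),\quad \Phi_t=A_{\ell-1}\cdots A_t,
\]
with $\Phi_\ell=I$. An \emph{adjoint} is a sequence of covectors with
\[
 p_t=p_{t+1}A_t,\qquad p_{t+1}B_t=0\qquad(0\le t<\ell).
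\]
Any one of its covectors determines the others. The \emph{corank} of $\pi$ is the dimension of the space of adjoints, which is also the corank of $\partial_\uu E$.

An input variation $z=(z_t)$ produces the state variation $\xi_0=0$, $\xi_{t+1}=A_t\xi_t+B_tz_t$. For a path of corank one with a nonzero adjoint, the \emph{second variation} is the quadratic form
\begin{equation}\label{eq:second}
 \Theta(z)=p_\ell\,\partial^2_\uu E[z,z]=\sum_{t<\ell}p_{t+1}H_{e_t}(\xi_t,z_t)
\end{equation}
on $\ker\partial_\uu E$, where $H_e(\xi,z)=D^2f(e)[(\xi,z),(\xi,z)]$.

A path is \emph{nondegenerate} if it has corank zero, or has corank one and $\Theta\not\equiv0$. Adjoints restrict injectively to subpaths. A kernel vector of a subpath extends by zero to a kernel vector of the path, with the same value of (\ref{eq:second}). Hence a path with a nondegenerate subpath is nondegenerate.

\subsection{Generic nondegeneracy}

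Put $T=8n(n+1)$. We call $f$ \emph{regular} if all paths of length $T$ are nondegenerate. This includes paths that repeat edges, as an LTL formula may force them to do.

\begin{lem}\label{lem:regular}
For $r\in\{3,4,\dots,\infty\}$, the maps in $\F^r$ that are not regular form a negligible set.
\end{lem}

\begin{IEEEproof}
We use the multijet transversality argument of Thom and Mather. Let $\mathcal J$ be the space of $2$-jets $(x,u,y,A,B,H)$ with $A$ invertible. Let $\mathcal Z\subseteq\mathcal J^k$ be semialgebraic, of codimension greater than $k(n+m)$. Then the $F_\sigma$ set of maps whose jets at some $k$ distinct edges lie in $\mathcal Z$ is negligible. Indeed, let $\mathcal P$ be the space of polynomial maps of degree at most $4k$. By Hermite interpolation, the map that sends $V\in\mathcal P$ and $k$ distinct edges to the jets of $f+V$ at these edges is a $C^1$ submersion. The preimage of $\mathcal Z$ is a finite union of $C^1$ manifolds of dimension less than $\dim\mathcal P$. Its projection to $\mathcal P$ is $\sigma$-compact and null, and so it is also meagre.

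The \emph{type} of a path records its length and which of its edges and states coincide. There are countably many types. Fix one with $k$ distinct edges and $\nu\le k+1$ distinct states. The equalities among the $2k$ endpoints have codimension $n(2k-\nu)$ in $\mathcal J^k$. Given a $j$-dimensional space of initial covectors, the matrices $A$ determine its transport along the path. Requiring it to annihilate $B$ at the first visit to each edge imposes $jmk$ independent linear conditions on the matrices $B$. We will also use the following fact.
\begin{enumerate}
\item[$(*)$] A quadratic form that vanishes on a subspace of codimension at most $n$ has rank at most $2n$.
\end{enumerate}
We show that each of three configurations has codimension greater than $k(n+m)$.

\emph{(a) Paths of positive corank with $\nu\le k-1$.} A line of covectors has $n-1$ parameters. The codimension is therefore at least $n(k+1)+mk-(n-1)=k(n+m)+1$.

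\emph{(b) Degenerate paths with $k>4n$.} For corank at least two, the codimension is at least $n(k-1)+2mk-2n>k(n+m)$.

For corank one, let $h_i\in\Real^n$ be the second derivative of $f$ in the first input coordinate at the $i$th distinct edge, and fix all other jet coordinates. Consider variations of the first input coordinate at first visits only. They form a space $\Real^k$, in which the kernel vectors have codimension at most $n$. By (\ref{eq:second}), $\Theta(z)$ equals $\sum_i\alpha_iz_i^2$ plus terms independent of the $h_i$, where $\alpha_i$ is a nonzero linear function of $h_i$. The vectors $\alpha$ for which $\Theta$ vanishes on these kernel vectors form an affine space, possibly empty. By $(*)$, each vector of its direction space has at most $2n$ nonzero entries, so its dimension is at most $2n$. The total codimension is at least
\[
 n(k-1)+mk-(n-1)+(k-2n)>k(n+m).
\]

\emph{(c) Degenerate paths that consist of $2n+1$ turns around a simple cycle.} Here $\nu=k$. Let $M=A_{k-1}\cdots A_0$, and let $N_i$ be the space of initial covectors of the adjoints of $i$ turns. These spaces decrease and satisfy $N_{i+1}=N_1\cap N_iM$. They are thus constant for $i\ge n$, and $N_n$ is invariant under $M$. Invariance of a given $j$-dimensional subspace imposes $j(n-j)$ independent conditions on $A_0$, which offsets the choice of the subspace.

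If $\dim N_n\ge2$, then $N_n$ contains an invariant real plane, and the codimension is at least $nk+2mk$. If $\dim N_n=1$, we have codimension at least $nk+mk$ before using $\Theta\equiv0$. The covectors that follow the $2n+1$ visits to $e_0$ are nonzero multiples of $p_1$. Changing $p_1h_0$ therefore adds a form of rank $2n+1$ to (\ref{eq:second}). By $(*)$, the condition $\Theta\equiv0$ determines $p_1h_0$ from the other jet coordinates. This adds one to the codimension.

Outside a negligible set, none of (a)--(c) occurs. A degenerate path then has $k\le4n$ and $\nu\ge k$, so its graph has at most one cycle. Edges that are not on a directed cycle are used once, and the path cannot leave the cycle and return to it. By (c), it makes fewer than $2n+1$ full turns. Its length is thus less than $(2n+2)k\le T$.
\end{IEEEproof}

\section{LTL Control Synthesis Is Generically Complete}\label{sec:main}

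\subsection{Corrugation of the dynamics}

Along a long path of a regular system, at most one direction is uncontrollable to first order. We recover this direction by adding a small, rapidly oscillating function of one input. The controller can then obtain a correction of either sign by choosing the phase. As a result, one perturbation serves all automaton states.

Let $u^1$ be the first input coordinate, fix $\beta\in(0,1)$, and set
\begin{equation}\label{eq:corr}
\begin{split}
 g_h(x,u)&=f(x,u)+h^{1+\beta}\gamma(u^1/h),\\
 \gamma(s)&=(\sin s,\sin2s,\dots,\sin ns)^\top .
\end{split}
\end{equation}

\begin{lem}\label{lem:block}
Let $f\in\F^\infty$ be regular, and let $\pi$ be a path of length $\ell=3T+2$. There are a neighborhood $\mathcal N$ of $\pi$ and $\kappa>0$ with the following property. If $(x,\uu)\in\mathcal N$ and $|\tilde x-x|\le\kappa h^{1+\beta}$, then some input sequence $\uu+O(h)$ steers $g_h$ from $\tilde x$ to $E(x,\uu)+o(h^{1+\beta})$. The estimates are uniform as $h\to0$.
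\end{lem}

\begin{IEEEproof}
Evaluate $D=\partial_\uu E$ and $\Phi_t$ at $(x,\uu)$. Put $\phi_t=u_t^1/h$ and
\[
 G(z)=\sum_{t<\ell}\Phi_{t+1}\gamma(\phi_t+z_t^1).
\]
This map is bounded and Lipschitz, uniformly in the phases $\phi_t$. Regard the added term in (\ref{eq:corr}) as a disturbance of $f$. By Taylor's formula, for bounded $z$ the inputs $\uu+hz$ steer $g_h$ from $\tilde x$ to
\[
 E(x,\uu)+\Phi_0(\tilde x-x)+hDz+h^{1+\beta}G(z)+O(h^2).
\]
Put $\lambda=h^{-\beta}$. Since $h^2=o(h^{1+\beta})$, it suffices to solve
\begin{equation}\label{eq:solve}
 \lambda Dz+G(z)=v+O(1/\lambda)
\end{equation}
with bounded $z$, for all $v$ in a fixed ball about the origin. If $\pi$ has corank zero, take $z=\lambda^{-1}D^\dagger(v-G(0))$, where $D^\dagger$ is the pseudoinverse.

Suppose that $\pi$ has corank one. Let $(p_t)$ be an adjoint of $\pi$ with $p=p_\ell$ of unit length, and let $\Pi$ be the orthogonal projection onto $\ker p$.

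\emph{Choice of frequencies.} Deleting any two steps of $\pi$ leaves $T$ consecutive steps. By regularity, the terminal variations produced by these steps span $\ker p$. Hence the inputs at any two times can be prescribed freely in a kernel vector of $\pi$. Avoiding finitely many hyperplanes of the kernel, we find a kernel vector $z^*$ such that the numbers $j|\omega_t|$, where $\omega_t=(z_t^*)^1$, $1\le j\le n$ and $0\le t<\ell$, are positive and distinct. Consider
\[
 P(\tau)=\sum_{t<\ell}\sum_{j=1}^n(p_{t+1})_j\sin(j\phi_t+j\omega_t\tau).
\]
On any interval of length $R$, the mean of $P$ is $O(1/R)$, and the mean of $P^2$ is $\frac12\sum_t|p_{t+1}|^2+O(1/R)$. These estimates, and a bound $|P|\le C$, are uniform in the phases. If $P<s$ throughout the interval, where $s>0$, then the mean of $P^2$ is at most $2Cs+O(1/R)$. The same holds for $-P$. We can thus fix $R,s>0$ such that, for all phases, $P$ takes a value $\ge s$ and a value $\le-s$ on every interval of length $R$.

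\emph{Choice of the input.} For $(x,\uu)$ near $\pi$, the map $\Pi D$ is onto $\ker p$. Choose a right inverse $J$ and a vector $\bar z\in\ker\Pi D$, both continuous in $(x,\uu)$, with $\bar z=z^*$ at $\pi$. For $|v|\le s/2$ and $|\tau|\le R$, let
\[
 z=\tau\bar z+\lambda^{-1}J\Pi\bigl(v-G(\tau\bar z)\bigr).
\]
Then $\Pi(\lambda Dz+G(\tau\bar z))=\Pi v$, and $p(\lambda Dz+G(\tau\bar z))$ equals
\begin{equation}\label{eq:scalar}
 (\lambda pD\bar z)\tau+pG(\tau\bar z)+pDJ\Pi\bigl(v-G(\tau\bar z)\bigr).
\end{equation}
At $\pi$ we have $pD=0$ and $p\Phi_{t+1}=p_{t+1}$. If $\mathcal N$ is small, the sum of the last two terms of (\ref{eq:scalar}) is therefore within $s/2$ of $P(\tau)$, for all phases and independently of $h$. The first term, however large, is nonnegative on one half of $[-R,R]$ and nonpositive on the other. So (\ref{eq:scalar}) takes a value $\ge s/2$ and a value $\le-s/2$, and by continuity it equals $pv$ for some $\tau$. Since $G(z)=G(\tau\bar z)+O(1/\lambda)$, this proves (\ref{eq:solve}).
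\end{IEEEproof}

Fix $\varphi$ and $\theta>0$. Let $\ch_\theta$ be the set of pairs $(f,x)$ such that, for every $\delta>0$, \emph{some} solution of $\sys^\delta$ with clearance $\theta$ starts in $\Ball\delta(x)$ and has a trace satisfying $\varphi$. In this definition the disturbance cooperates with the controller. The set $\ch_\theta$ is closed under uniform convergence, and $\win_\theta(\varphi)\subseteq\ch_\theta(f)\subseteq\X$.

\begin{lem}\label{lem:inflate}
If $f\in\F^\infty$ is regular, then $\ch_\theta(f)\subseteq\trk(g_h)$ for all sufficiently small $h>0$.
\end{lem}

\begin{IEEEproof}
The paths of length $\ell$ whose edges are at distance at least $\theta/2$ from the boundary of $K$ form a compact set. Lemma~\ref{lem:block} therefore holds on this set with one $\kappa$ and with uniform estimates.

Let $(x_t,u_t)$ be a solution of $\sys^\delta$ for $f$ with clearance $\theta$. For small $\delta$, the undisturbed path from $x_t$ with inputs $u_t,\dots,u_{t+\ell-1}$ belongs to the compact set and stays within $O(\delta)$ of the solution. Suppose that the state of $g_h$ is within $\kappa h^{1+\beta}$ of $x_t$, and apply the inputs of Lemma~\ref{lem:block}. Under any disturbances of size $\delta$, the state after $\ell$ steps is within $o(h^{1+\beta})+O(\delta)$ of $x_{t+\ell}$. The intermediate states and inputs are within $O(h)+O(\delta)$ of the solution.

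Choose $h$ small, and then $\delta$ small, so that the first error is at most $\kappa h^{1+\beta}$ and the second is at most $\theta$. The step can then be repeated forever, with admissible inputs and unchanged labels. For $x\in\ch_\theta(f)$, use a solution that satisfies $\varphi$ and starts in $\Ball\delta(x)$. If also $2\sqrt n\,\delta\le\kappa h^{1+\beta}$, the strategy works from all of $\Ball\delta(x)$.
\end{IEEEproof}

\subsection{Completeness for full LTL}

\begin{thm}\label{thm:main}
Let $1\le r<2$. There is a residual set of $f\in\F^r$ for which (\ref{eq:goal}) holds for every LTL formula $\varphi$. For these $f$, Algorithm~\ref{alg} is sound and asymptotically complete for every LTL formula and every NBA that recognizes it.
\end{thm}

\begin{IEEEproof}
Fix $\varphi$, $\theta>0$ and an integer $k\ge1$. Let $\mathcal O$ be the set of $f\in\F^r$ such that
\begin{enumerate}[(a)]
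\item $\vol(\ch_\theta(f)\setminus\trk(f))<1/k$, and
\item every point of $\ch_\theta(f)$ is at distance less than $1/k$ from $\trk(f)$.
\end{enumerate}
Since $\X$ is compact, the sections of a closed set $M\subseteq\F^r\times\X$ are upper semicontinuous: every open set that contains $M(f)$ contains $M(g)$ for all $g$ near $f$. For $M=\ch_\theta\setminus\trk$, this shows that (a) is an open condition. The pairs $(f,x)\in\ch_\theta$ that violate (b) also form a closed set, because $\trk$ is open. Hence (b) is an open condition too.

To prove that $\mathcal O$ is dense, note that smooth regular maps are dense in $\F^r$ by Lemma~\ref{lem:regular}. Let $f$ be such a map, and take $\beta\in(r-1,1)$ in (\ref{eq:corr}). Then
\[
 \|g_h-f\|_{C^r}=O(h^{1+\beta-r})\to0 .
\]
For small $h$, the set $\ch_\theta(g_h)$ lies in any prescribed neighborhood of the compact set $\ch_\theta(f)$. By Lemma~\ref{lem:inflate}, this compact set is contained in $\trk(g_h)$. So $g_h\in\mathcal O$ for small $h$.

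Intersect the sets $\mathcal O$ over all formulas, all rational $\theta>0$ and all $k$. Every $f$ in the intersection satisfies (\ref{eq:goal}), since $\win^+(\varphi)\subseteq\bigcup_\theta\ch_\theta(f)$. Proposition~\ref{prop:alg} gives the last assertion.
\end{IEEEproof}

\begin{rem}
Since $\trk(f)\subseteq\bigcup_{\delta>0}\win^\delta(\varphi)$, property (\ref{eq:goal}) gives $\vol(\win^+(\varphi)\setminus\win^\delta(\varphi))\to0$ as $\delta\to0$. Up to clearance and null sets, this is the convergence that appears as a hypothesis in \cite{LSL}. It does not depend on the synthesis method.
\end{rem}

\section{Completeness for Smooth Systems}\label{sec:smooth}

Corrugations are not small in $C^r$ for $r\ge2$. We now use a single smooth perturbation direction, chosen so that it pushes toward the side from which the inputs can push back. The direction must serve all automaton states that use a given edge. We find it under a rank condition on the system or under the following condition on the formula.

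\subsection{Renewal formulas}

\begin{defn}
Let $\word\models\varphi$. A pair of letters $\sigma\sigma'$ that occurs infinitely often in $\word$ is \emph{renewing} if the following holds for all sufficiently large $t$ with $\sigma_{t-1}\sigma_t=\sigma\sigma'$: we have $\word^{t,s}\models\varphi$ for all sufficiently large $s$ with $\sigma_{s-1}\sigma_s=\sigma\sigma'$. We call $\varphi$ a \emph{renewal formula} if each of its models has a renewing pair.
\end{defn}

\begin{prop}\label{prop:renewal}
Let $b$ range over Boolean combinations of $a$ and $\bigcirc a$, $a\in AP$. Every $\varphi$ generated by
\begin{align*}
 \psi&::=b\mid\psi\wedge\psi\mid\psi\vee\psi\mid\eventually\psi\mid\always\psi,\\
 \chi&::=b\mid\chi\wedge\chi\mid\chi\vee\chi\mid\bigcirc\chi\mid\chi\until\chi,\\
 \varphi&::=\psi\mid\always\eventually\chi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\bigcirc\varphi\mid\varphi\until\varphi
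\end{align*}
is a renewal formula.
\end{prop}

\begin{IEEEproof}
We show that every recurring pair is renewing. From some position $N$ on, $\word$ contains only recurring pairs. Consider the words that agree with $\word$ through position $N$ and from there on contain exactly these pairs, each infinitely often. They include $\word$ and the required lassos. By induction on $\psi$, its truth value at a position $i\ge N$ is the same function of $\sigma_i\sigma_{i+1}$ in all these words, and its truth values before $N$ agree. This settles the formulas $\psi$.

If $\chi$ holds at a position, a finite factor witnesses this. For large $s$ the loop of $\word^{t,s}$ contains such a factor, which settles $\always\eventually\chi$. Each remaining operator reduces the claim to finitely many subformulas on finitely many suffixes of $\word$. For large $t$, taking these suffixes commutes with forming the lasso.
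\end{IEEEproof}

The grammar includes co-safe formulas, arbitrary nestings of $\always$ and $\eventually$, and all specifications in the case studies of \cite{LSL}.

\subsection{One-sided steering}

Call a path \emph{open} if it has corank zero, or has corank one and an indefinite second variation. Extensions of open paths are open. A nondegenerate path that is not open has an \emph{oriented adjoint}, defined by $\Theta\ge0$ and unique up to a positive factor. It restricts to the oriented adjoint of each nondegenerate subpath. After normalization, it is continuous on the set of such paths of a given length. Indeed, the kernel of $\partial_\uu E$ has constant dimension on this set, so $\Theta\ge0$ passes to limits.

For a smooth map $V$, let $E_c$ be the endpoint map of $f+cV$.

\begin{lem}\label{lem:cover}
Let $\pi$ be nondegenerate and $\alpha>0$. For $(c,x,\uu)$ near $(0,\pi)$ and small $v\in\Real^n$, the equation
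\[
 E_c(x,\uu')=E_c(x,\uu)+v
\]
has a solution $\uu'=\uu+O(|v|^{1/2})$, uniformly, in each of the following cases:
\begin{enumerate}[(i)]
\item $\pi$ is open;
\item $\pi$ is not open and $pv\ge\alpha|v|$, where $p$ is the unit terminal covector of its oriented adjoint.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
For corank zero, use the implicit function theorem. For corank one, let $p$ be the unit terminal covector of an adjoint, oriented in case (ii), and let $\Pi$ project orthogonally onto $\ker p$. Put $y=\Pi E_c(x,\uu)$, and let $z$ be the projection of $\uu$ onto the kernel of $\partial_\uu E$ at $\pi$. Then $(c,x,y,z)$ are local $C^2$ coordinates. Write $pE_c=\Psi(c,x,y,z)$. At the base point, $\partial_y\Psi=0$ and $\partial_z^2\Psi=\Theta$.

Choose $z^+$ with $\Theta(z^+)=4$. In a neighborhood we have $|\partial_y\Psi|\le\alpha$ and $\partial_z^2\Psi[z^+,z^+]\ge2$. Replacing $y$ by $y+\Pi v$ changes $\Psi$ by at most $\alpha|v|$. It remains to change $\Psi$ by some $d=O(|v|)$, and $d\ge0$ in case (ii). If $d\ge0$, move $z$ along whichever of $\pm z^+$ has nonnegative initial slope. A step $\tau$ raises $\Psi$ by at least $\tau^2$, so some $\tau\le\sqrt d$ raises it by exactly $d$. If $d<0$ in case (i), use a vector on which $\Theta$ is negative.
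\end{IEEEproof}

\subsection{Closing a winning solution}

In this subsection $f\in\F^3$ is regular. We fix a solution $e_t=(x_t,u_t)$ of $\sys^0$ with clearance $\theta$ and trace $\word\models\varphi$, and an accepting run $(q_t)$ on $\word$. Let $\Gamma$ be the set of limit points of $(e_t)$. The inputs of $\Gamma$ keep a positive distance from the boundary of $\act$, and $L$ is constant within distance $\theta/2$ of each endpoint of an edge of $\Gamma$.

A \emph{limit path} is a limit of segments $(e_t,\dots,e_{t+k-1})$ along a sequence $t\to\infty$. The limit paths of a given length form a compact set. Each limit path extends in both directions to longer limit paths.

\begin{lem}\label{lem:splice}
Let $\pi^-$ and $\pi^+$ be limit paths of length $k$ whose concatenation is an open path. Suppose that there are times $t,s$ with $s\ge t+2k$ and $\word^{t,s}\models\varphi$ for which $(e_{s-k},\dots,e_{s-1})$ and $(e_t,\dots,e_{t+k-1})$ are arbitrarily close to $\pi^-$ and $\pi^+$, respectively. Then $(f,x_0)\in\trk$. In particular, $(f,x_0)\in\trk$ if some limit path is open.
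\end{lem}

\begin{IEEEproof}
By Lemma~\ref{lem:cover}(i), we can choose $t$ and $s$ so that a whole neighborhood of $x_{s-k}$ can be steered to $x_{t+k}$ along paths within $\theta/4$ of $\pi^-\pi^+$. Apply the original inputs up to index $s-k$. Then alternate between this steering maneuver and the original inputs from index $t+k$ to index $s-k$. The trace is $\word^{t,s}$. Under initial errors and disturbances of size $\delta$, the error at the start of each maneuver is $O(\delta)$, because the preceding maneuver removed all earlier errors. A small $\delta$ is therefore a margin.

Given an open limit path, extend it to even length and cut it in half. Along a sequence of segments converging to it, infinitely many midpoints carry the same automaton state. Take two of them, far apart and with a visit to $F$ between them, as $t$ and $s$.
\end{IEEEproof}

Assume from now on that no limit path is open. Cut the solution into \emph{blocks} $\pi_t=(x_t,\uu_t)$ of length $T$, where $t$ runs over the multiples of $T$. Given a smooth $V$ and a bounded sequence $\zeta_t\in\Real^n$, put
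\begin{equation}\label{eq:v}
 v_t=\zeta_{t+T}-\partial_xE(\pi_t)\zeta_t-\partial_cE_c(\pi_t)\big|_{c=0}.
\end{equation}

\begin{lem}\label{lem:push}
Suppose that infinitely many blocks are designated as \emph{active}, and that:
\begin{enumerate}[(i)]
\item for every other block $\pi_t$, the map $V$ vanishes at its edges and $\zeta_t=\zeta_{t+T}=0$;
\item every limit point $(\pi,v)$ of the active pairs $(\pi_t,v_t)$ satisfies $p_Tv>0$ for the oriented adjoint of $\pi$.
\end{enumerate}
Then there is $\xi\in\mathbb Q^n$ such that $(f+cV,x_0+c\xi)\in\trk$ for all sufficiently small $c>0$.
\end{lem}

\begin{IEEEproof}
Put $y_t=x_t+c\zeta_t$. On an inactive block, the original inputs steer $f+cV$ from $y_t$ exactly to $y_{t+T}$. On an active block, $|x-y_t|\le\kappa c$ with $\kappa\le1$ implies
\[
 y_{t+T}-E_c(x,\uu_t)=c\bigl(v_t+O(\kappa)+O(c)\bigr).
\]
Cover the compact set of limit points in (ii) by finitely many neighborhoods on which Lemma~\ref{lem:cover}(ii) applies. We obtain $\kappa>0$ and an active index $N$, both independent of $c$, with the following property. For small $c$ and every active $t\ge N$, each state within $\kappa c$ of $y_t$ can be steered exactly to $y_{t+T}$, with states and inputs within $O(\sqrt c)$ of the block.

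The original inputs steer $f+cV$ from $x_0+c\xi$ to a state $x_N+c(M\xi+S)+O(c^2)$ at time $N$, where $S$ is a fixed vector and $M$ is invertible. Choose a rational $\xi$ with $|M\xi+S-\zeta_N|<\kappa/4$. For small $c$, this state is within $\kappa c/2$ of $y_N$.

Now fix a small $c$. By the pigeonhole principle there are active indices $N\le t<s$ with $q_t=q_s$, with $|y_s-y_t|\le\kappa c/2$, and with a visit to $F$ between them. Follow the blocks up to index $s$, then continue from index $t$, and repeat. The trace is $\word^{t,s}\models\varphi$. Initial errors and disturbances of size $\delta$ add an error of at most $C\delta$ before the next active block begins, where $C$ depends only on $s$ and the Lipschitz constant. A sufficiently small $\delta$ is therefore a margin.
\end{IEEEproof}

Let $\mathcal V$ be the set of finite sums of rational vectors multiplied by standard bump functions with rational centers and radii. This set is countable and uniformly dense in $C(K,\Real^n)$.

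\begin{lem}\label{lem:close}
Let $f\in\F^3$ be regular and $x_0\in\win^+(\varphi)\setminus\trk(f)$. Suppose that $\varphi$ is a renewal formula or that $\operatorname{rank}\partial_uf\ge n-1$ on $K$. Then there are $V\in\mathcal V$ and $\xi\in\mathbb Q^n$ with $(f+cV,x_0+c\xi)\in\trk$ for all sufficiently small $c>0$.
\end{lem}

\begin{IEEEproof}
Take a winning solution from $x_0$ with positive clearance. By Lemma~\ref{lem:splice}, none of its limit paths is open. We verify the hypotheses of Lemma~\ref{lem:push} in each case.

\emph{Renewal formulas.} Let $\Gamma'$ consist of the edges of $\Gamma$ whose endpoints are labeled by a fixed renewing pair. This set is nonempty, and it is open and closed in $\Gamma$. For $e\in\Gamma'$, a \emph{past} is a limit path of length $T$ that ends with $e$. A \emph{future} is a path of length $T$ that follows $e$ in a limit path.

The renewing property supplies the times required in Lemma~\ref{lem:splice} for any past and any future of $e$. Their concatenation is therefore not open, and its oriented adjoint restricts to both. Comparing all pasts with one future shows that they have the same oriented unit covector $p(e)$ at $f(e)$. By compactness of the set of pasts, $p(e)$ is continuous on $\Gamma'$.

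Using a finite cover of $\Gamma'$ by small balls, choose $V\in\mathcal V$ with $p(e)V(e)<0$ on $\Gamma'$ and with support disjoint from $\Gamma\setminus\Gamma'$. Put $\zeta_t=0$, and call a block active if $V$ is nonzero at one of its edges. There are infinitely many active blocks, and each limit $\pi=(\bar e_0,\dots,\bar e_{T-1})$ of active blocks has an edge in $\Gamma'$. Extend $\pi$ backward by $T$ steps to a limit path. Its oriented adjoint restricts to a past of each $\bar e_i\in\Gamma'$, so $p_{i+1}$ is a positive multiple of $p(\bar e_i)$. Hence
\[
 p_Tv=-\sum_{i<T}p_{i+1}V(\bar e_i)>0 .
\]

\emph{The rank condition.} No edge of $\Gamma$ is an open path, so $B=\partial_uf(e)$ has rank exactly $n-1$ on $\Gamma$. Write $A=\partial_xf(e)$ and define
\begin{align*}
 \mathsf a(e)&=\sum_\xi H_e(\xi,-B^\dagger A\xi),\\
 \mathsf b(e)&=\sum_{\xi'}H_e(0,B^\dagger\xi')+\sum_zH_e(0,z).
\end{align*}
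Here $\xi$, $\xi'$ and $z$ run over orthonormal bases of $A^{-1}\im B$, $\im B$ and $\ker B$, respectively. The sums are traces, so they do not depend on the bases. They are continuous on $\Gamma$, because the rank is constant. Extend them continuously to $K$.

Consider a limit path $(\bar e_0,\dots,\bar e_T)$ with its oriented adjoint. For $1\le i\le T$,
\[
 \ker p_i=\im B_{i-1}=A_i^{-1}\im B_i .
\]
For $\xi$ in this space, the variation $z_{i-1}=B_{i-1}^\dagger\xi$, $z_i=-B_i^\dagger A_i\xi$ moves only the $i$th state, and is thus a kernel vector. So is a variation $z_{i-1}\in\ker B_{i-1}$. Summing $\Theta\ge0$ over orthonormal bases of these two spaces gives
\[
 \tau_i:=p_i\mathsf b(\bar e_{i-1})+p_{i+1}\mathsf a(\bar e_i)\ge0 .
\]
The span of all these variations contains the kernel of the nondegenerate subpath $(\bar e_0,\dots,\bar e_{T-1})$. A semidefinite form that vanishes on a set of vectors vanishes on their span. Therefore $\tau_1+\dots+\tau_T>0$.

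Put $\zeta(e)=A^{-1}\mathsf a(e)$ and $V_0=-\mathsf a-\mathsf b$. Rearranging gives
\[
 \sum_{i=1}^T\tau_i=p_T\zeta(\bar e_T)-p_0\zeta(\bar e_0)-\sum_{i<T}p_{i+1}V_0(\bar e_i).
\]
With $|p_T|=1$, this has a positive lower bound on the compact set of limit paths of length $T+1$. The right side thus stays positive when $V_0$ is replaced by a uniformly close $V\in\mathcal V$. Declare all blocks active and set $\zeta_t=\zeta(e_t)$. By (\ref{eq:v}), this positivity is hypothesis (ii) of Lemma~\ref{lem:push}.
\end{IEEEproof}

\subsection{Completeness for almost every smooth system}

\begin{thm}\label{thm:smooth}
Let $r\in\{3,4,\dots,\infty\}$. For every $f\in\F^r$ outside a negligible set, (\ref{eq:goal}) holds and Algorithm~\ref{alg} is asymptotically complete
\begin{enumerate}[(i)]
\item for every renewal formula, and
\item for every LTL formula, if $\operatorname{rank}\partial_uf\ge n-1$ on $K$.
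\end{enumerate}
\end{thm}

\begin{IEEEproof}
By Lemma~\ref{lem:regular} we may discard the maps that are not regular. By countability we may fix $\varphi$. For $V\in\mathcal V$, $\xi\in\mathbb Q^n$ and rational $c_0>0$, let $M$ be the set of pairs $(f,x)\notin\trk$ with
\[
 (f+cV,x+c\xi)\in\trk\quad\text{for all }c\in(0,c_0].
\]
The displayed condition is open when $c$ is restricted to a compact interval, so $M$ is a Borel set. Hence $\{f:\vol M(f)>0\}$ is Borel.

If $0<c'-c\le c_0$, the sets $M(f+cV)-c\xi$ and $M(f+c'V)-c'\xi$ are disjoint by the definition of $M$. Only countably many disjoint sets can have positive volume. Thus $\{f:\vol M(f)>0\}$ meets each line in direction $V$ in a countable set, and it is negligible. (For $V=0$ the same argument shows that it is empty.) By Lemma~\ref{lem:close}, the countably many sets $M(f)$ cover $\win^+(\varphi)\setminus\trk(f)$ in cases (i) and (ii). This proves the first part of (\ref{eq:goal}).

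If the second part fails, some open ball $O$ with rational center and radius meets $\win^+(\varphi)$ and misses $\trk(f)$. By Lemma~\ref{lem:close}, there are $V\in\mathcal V\setminus\{0\}$ and a rational $c_0>0$ with
\[
 O\cap\trk(f)=\emptyset,\quad O\cap\trk(f+cV)\ne\emptyset\ \ (0<c\le c_0).
\]
For fixed $(O,V,c_0)$, these conditions define a Borel set of maps $f$. Its points on any line in direction $V$ have parameters at least $c_0$ apart, so it is negligible.
\end{IEEEproof}

\section{Exact Winning Sets and Exceptional Systems}\label{sec:exact}

A required clearance can be made part of the problem. In the \emph{$\theta$-tightened problem}, the input set is $\{u:\Ball\theta(u)\subseteq\act\}$, a new proposition $o$ marks the states with $\Ball\theta(x)\not\subseteq L^{-1}(L(x))$, and the formula is $\varphi\wedge\always\neg o$. We consider the values $\theta>0$ for which this input set has interior. The tightened problem is then an instance of Section~\ref{sec:prob} with the same $K$, and its nominal winning set is exactly $\win_\theta(\varphi)$. Let $W^\theta_\eta$ be the output of Algorithm~\ref{alg} for it.

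\begin{cor}\label{cor:exact}
Let $1\le r<2$. For a residual set of $f\in\F^r$, every LTL formula $\varphi$, and all but countably many $\theta$,
\[
 W_\eta^\theta\subseteq\win_\theta(\varphi),\qquad \lim_{\eta\to0}\vol\bigl(\win_\theta(\varphi)\setminus W_\eta^\theta\bigr)=0 .
\]
For $r\in\{3,4,\dots,\infty\}$, the same holds outside a negligible set in the two cases of Theorem~\ref{thm:smooth}.
\end{cor}

\begin{IEEEproof}
Tightening preserves the renewal property, since the models of the new formula are the models of $\varphi$ in which $o$ never occurs. Apply the relevant theorem to all tightened problems with rational parameter. Let $\theta<\theta'<\theta''$ with $\theta'$ rational. A solution with clearance $\theta''$ has positive clearance in the $\theta'$-tightened problem. By (\ref{eq:goal}), almost every point of $\win_{\theta''}(\varphi)$ is trackable in that problem, and hence in the $\theta$-tightened problem. The monotone function $\theta\mapsto\vol\win_\theta(\varphi)$ is continuous outside a countable set. At a continuity point, the sets $\win_{\theta''}(\varphi)$ with $\theta''>\theta$ exhaust $\win_\theta(\varphi)$ up to a null set. Proposition~\ref{prop:alg} completes the proof.
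\end{IEEEproof}

The theorems cannot be extended to all systems.

\begin{exmp}\label{ex:sn}
Let $\X=\act=[-\frac14,\frac14]$ and $K=\X\times\act$, with a constant labeling and $\varphi=\top$. The task is to remain in $\X$. Let $f$ be $C^1$-close to $x+x^2+u^2$, and suppose that
\begin{equation}\label{eq:critical}
 \min_K\,(f(x,u)-x)=0 .
\end{equation}
The minimum is attained at some $(x^*,u^*)$ near the origin, and $f(\cdot,u^*)$ is increasing. From any state in $(-\frac14,x^*]$, the constant input $u^*$ produces a nondecreasing sequence bounded by $x^*$. Hence $(-\frac14,x^*]\subseteq\win^+(\varphi)$.

On the other hand, the disturbance $d_t=\delta$ raises the state by at least $\delta$ at each step. So $\win^\delta(\varphi)=\emptyset$ for all $\delta>0$, and (\ref{eq:goal}) fails. If $P_\eta(Y|G)\subseteq\pre^\delta(Y)$ for some $\delta>0$, the proof of Proposition~\ref{prop:alg}(i) shows that $W_\eta=\emptyset$. The simple operator of Section~\ref{sec:alg} has this property when $\rho$ exceeds the Lipschitz constant. Every map close to $x+x^2+u^2$ satisfies (\ref{eq:critical}) after a unique small constant is added. The exceptional set therefore contains a set of codimension one.
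\end{exmp}

\section{Conclusion}\label{sec:end}

For generic locally invertible systems with a continuous input, specification-guided synthesis does not need the hypothesis of robust realizability. It eventually returns almost every state from which the nominal system can meet the specification with positive clearance. We proved this for full LTL in the $C^r$ topologies with $1\le r<2$. For $r\ge3$ we proved it in both category and measure, for renewal formulas, and for full LTL under the rank condition.

The results give no convergence rate and no test for whether a particular system is exceptional. They also leave open full LTL for $C^r$-generic systems, $r\ge3$, with two or more unactuated directions, as well as the case $r=2$.

\begin{thebibliography}{99}

\bibitem{LSL} Y.~Li, Z.~Sun, and J.~Liu, ``A specification-guided framework for temporal logic control of nonlinear systems,'' arXiv:2104.01385, 2021.

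\bibitem{Liu17} J.~Liu, ``Robust abstractions for control synthesis: Robustness equals realizability for linear-time properties,'' in \emph{Proc. HSCC}, 2017, pp. 101--110; arXiv:1803.01387.

\bibitem{LL21} Y.~Li and J.~Liu, ``Robustly complete synthesis of memoryless controllers for nonlinear systems with reach-and-stay specifications,'' \emph{IEEE Trans. Automat. Contr.}, vol.~66, no.~3, pp. 1199--1206, 2021.

\bibitem{Liu19} J.~Liu, ``Robust decidability of sampled-data control of nonlinear systems with temporal logic specifications,'' arXiv:1903.06368, 2019.

\bibitem{ML23} Y.~Meng and J.~Liu, ``Robustly complete finite-state abstractions for control synthesis of stochastic systems,'' arXiv:2303.05566, 2023.

\bibitem{AGS26} Y.~Ait~Si, A.~Girard, and A.~Saoud, ``Specification-aware robustness margins for symbolic controllers,'' arXiv:2606.28143, 2026.

\bibitem{TP06} P.~Tabuada and G.~J. Pappas, ``Linear time logic control of discrete-time linear systems,'' \emph{IEEE Trans. Automat. Contr.}, vol.~51, no.~12, pp. 1862--1877, 2006.

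\bibitem{RR19} G.~Reissig and M.~Rungger, ``Symbolic optimal control,'' arXiv:1709.07333, 2017.

\bibitem{CK00} F.~Colonius and W.~Kliemann, \emph{The Dynamics of Control}. Birkh\"auser, 2000.

\bibitem{FL20} M.~Fitzsimmons and J.~Liu, ``A necessary condition on chain reachable robustness of dynamical systems,'' arXiv:2005.01570, 2020.

\bibitem{BK97} B.~Bonnard and I.~Kupka, ``Generic properties of singular trajectories,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol.~14, no.~2, pp. 167--186, 1997.

\bibitem{CJT06} Y.~Chitour, F.~Jean, and E.~Tr\'elat, ``Genericity results for singular curves,'' \emph{J. Differential Geom.}, vol.~73, pp. 45--73, 2006.

\bibitem{SW98} E.~D. Sontag and F.~R. Wirth, ``Remarks on universal nonsingular controls for discrete-time systems,'' \emph{Systems Control Lett.}, vol.~33, pp. 81--88, 1998.

\bibitem{BG12} J.~Bochi and N.~Gourmelon, ``Universal regular control for generic semilinear systems,'' arXiv:1201.1672, 2012.

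\bibitem{Nash54} J.~Nash, ``$C^1$ isometric imbeddings,'' \emph{Ann. of Math.}, vol.~60, pp. 383--396, 1954.

\bibitem{Pugh67} C.~C. Pugh, ``An improved closing lemma and a general density theorem,'' \emph{Amer. J. Math.}, vol.~89, pp. 1010--1021, 1967.

\bibitem{AS04} A.~A. Agrachev and Y.~L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.

\bibitem{BK08} C.~Baier and J.-P. Katoen, \emph{Principles of Model Checking}. MIT Press, 2008.

\bibitem{Kechris} A.~S. Kechris, \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{HSY92} B.~R. Hunt, T.~Sauer, and J.~A. Yorke, ``Prevalence: A translation-invariant `almost every' on infinite-dimensional spaces,'' \emph{Bull. Amer. Math. Soc.}, vol.~27, pp. 217--238, 1992.

\bibitem{HP06} T.~A. Henzinger and N.~Piterman, ``Solving games without determinization,'' in \emph{Proc. CSL}, 2006, pp. 395--410.

\end{thebibliography}

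\end{document}
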